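# The Minimax Cost of Stochastic Root Finding with Common Random Numbers and Bounded Subgradient Sample Paths

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A simulation can be rerun at different points with the same random numbers. We determine what this ability is worth in stochastic root finding. We assume that each sample path is bounded and is a subgradient of a convex function, which in one dimension means nondecreasing. Observations have variance at most $\sigma^2$, and the mean function $g:\Re^d\to\Re^d$ is $L$-Lipschitz with a root in the unit ball. Sample paths may be discontinuous, and $g$ may be arbitrarily flat. The criterion is the number $N$ of evaluations times the mean squared residual.

Fix $d$ and $\lambda>0$, and let $L=N^\lambda$ and $J=\lfloor2\lambda\rfloor+1$. We prove that, as $N\to\infty$, the minimax value of the criterion is at most $\sigma^2\min\{d,J\}$ and at least a universal fraction of that amount. It is exactly $\sigma^2$ if $d=1$ or $\lambda<1/2$. If $2\lambda$ is not an integer, it tends to exactly $J\sigma^2$ when $d$ subsequently grows. Without common random numbers it diverges. The upper bound comes from a new retrospective algorithm, which repeatedly solves one small sample-path equation while correcting its target.

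## 1 INTRODUCTION

Stochastic root finding asks for a point at which a function $g$ takes a target value, when $g$ is observable only through simulation. Stochastic approximation (SA; Robbins and Monro 1951) draws new random numbers at every point. Retrospective approximation (RA; Chen and Schmeiser 2001) fixes the random numbers and solves the resulting deterministic equation. We study the following version of the problem, in which the target has been subtracted from the output.

**Stochastic Root-Finding Problem (SRFP) with a Budget:**

**Given:**

(a) a procedure that, for any $x\in\Re^d$ and any label $i$, returns $y(x;\omega_i)$, where $\omega_1,\omega_2,\ldots$ are unobserved, independent and identically distributed;

(b) a budget of $N$ calls, whose points and labels may be chosen adaptively and at random.

**Find:** a point $\hat x$ that makes $\mathrm E|g(\hat x)|^2$ small, where $g(x)=\mathrm E\,y(x;\omega)$.

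Using a label more than once is using common random numbers. For $L\ge1$ and $0<\sigma<1$, let $\mathcal P(d,L,\sigma)$ be the class of problems with jointly measurable $y$ that satisfy the following.

**A1.** For every $x$ and $\omega$, $|y(x;\omega)|\le1$, and $y(x;\omega)$ is a subgradient at $x$ of a convex function $\phi(\cdot;\omega)$.

**A2.** The function $g$ is $L$-Lipschitz and has a root $x^*$ with $|x^*|\le1$.

**A3.** For every $x$, $\mathrm E|y(x;\omega)-g(x)|^2\le\sigma^2$.

The two unit bounds fix the scales of $y$ and $x$. As an example, take $y(x;\omega)=I\{T(\omega)\le x\}-\gamma$. The critical-value and tolerance-interval problems of Chen and Schmeiser have this form, and $g(\hat x)$ is the achieved probability minus the nominal one. Multidimensional examples include spatial medians and quantile regression with bounded covariates.

Chen and Schmeiser compare algorithms by *generalized mse*, the product of work and mean squared error. In one example they find that RA is asymptotically about 2.3 times as costly as tuned SA. They trace the factor to the number of points at which each sample path is evaluated. This raises a basic question: how many passes of simulation does finding a root require, and does returning to old random numbers lose efficiency or gain it?

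We measure error by the residual, since without a slope condition the distance to the root cannot be controlled uniformly. Define the minimax generalized mse

$$R_N(d,L,\sigma)=\inf_{\text{algorithms}}\ \sup_{\mathcal P(d,L,\sigma)}N\,\mathrm E|g(\hat x)|^2 .$$

The natural unit is $\sigma^2$, the cost of merely estimating $g$ at one given point. Fix $d$, $\sigma$ and $\lambda>0$, and put $J=\lfloor2\lambda\rfloor+1$. Our main result is that

$$\max\Big\{1,\frac{\min\{d,J\}}{1000}\Big\}-o(1)\ \le\ \frac{R_N(d,N^\lambda,\sigma)}{\sigma^2}\ \le\ \min\{d,J\}+o(1). \tag{1}$$

Moreover, if $2\lambda$ is not an integer, the lower limit tends to $J$ as $d\to\infty$.

In one dimension, therefore, finding the root asymptotically costs no more than estimating a single mean. In high dimension the cost is a staircase: each further factor $\sqrt N$ in the Lipschitz constant costs exactly one more pass. In contrast, every algorithm that never reuses random numbers has worst-case generalized mse of order at least $\log N$, even for $d=1$.

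Section 2 defines *corrected retrospective approximation* (CRA) and discusses earlier work. Section 3 proves a finite-sample upper bound, and Section 4 proves the lower bounds. Section 5 compares CRA with SA. Our finite-sample bound requires a very large $N$, and we make no claim about practical performance.

## 2 CORRECTED RETROSPECTIVE APPROXIMATION

The next four subsections give the deterministic components of CRA, the algorithm, its rationale, and its relation to other methods.

Normalize $\phi(0;\omega)=0$ and put $f=\mathrm E\phi$, so that $\nabla f=g$. Let $\Gamma(x)$ be the covariance matrix of $y(x;\omega)$. We write $\lesssim$ for inequality up to an absolute constant, $\preceq$ for the semidefinite order, and $\|\cdot\|$ for the operator norm.

### 2.1 Shifted Sample-Path Equations

CRA has two parameters, a number $J\ge1$ of corrections and a small number $\zeta$. For $N\ge3$ and a sufficiently large absolute constant $C_0$, we require

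$$N^{-1/100}\le\zeta\le\frac1{C_0\,dJ\log N},\qquad L\le(\zeta^{40}\sqrt N)^J. \tag{2}$$

To confine the search, CRA adds the known vector $\min\{1,(|x|-1/\zeta)_+\}\,x/|x|$ to every observation. This vector is the gradient of a convex function and is 1-Lipschitz.

The addition cannot hide a large residual. It has the form $su$, with $u=x/|x|$ and $s\ge0$, and vanishes unless $|x|>1/\zeta$. There, monotonicity gives $\langle g(x),x-x^*\rangle\ge0$, so $\langle g(x),u\rangle\ge-\zeta|g(x)|$. Hence

$$|g(x)+su|^2\ge(1-\zeta^2)|g(x)|^2. \tag{3}$$

Through the end of Section 3, the symbols $y,\phi,g,f$ refer to the modified problem unless we say otherwise. Thus $|y|\le2$ and $g$ is $2L$-Lipschitz, while $\Gamma$ and $x^*$ are unchanged.

CRA draws one *pilot sample* $\omega_1,\ldots,\omega_k$ and keeps it throughout. Put

$$H(x)=k^{-1}\sum_{i=1}^k\phi(x;\omega_i).$$

One subgradient of $H$ costs $k$ evaluations. Minimizing $H(x)-\langle a,x\rangle$ solves the pilot's sample-path equation with its target shifted to $a$. Values of $H$ are not observable, but the next two lemmas need only subgradients. They adapt known procedures (Nemirovski et al. 2010; Awerbuch and Kleinberg 2008) and are proved in the Appendix.

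**Lemma 1** *A convex $G$-Lipschitz function on $\Re^d$ can be minimized to within $\tau$ over a ball of radius $r$ with $O(d^2\log(2+Gr/\tau))$ subgradient evaluations.*

**Lemma 2** *Let $H$ be convex and 2-Lipschitz, and let $x\in\Re^d$, $r>0$ and $0<\eta<1$. With $O(d^5\log^2(2/\eta))$ subgradient evaluations one can find a $d\times d$ matrix $B$ with these properties.*

1. *Each column $v$ satisfies $|v|\le r$ and $H(x+v)\le H(x)+3\eta r$.*
2. *Suppose $H$ has a subgradient of norm at most $\eta$ at $x$. Then every $v$ with $|v|\le r$ and $H(x+v)\le H(x)+\eta r$ equals $Bc$ for some $c$ with $|c|_\infty\le5$.*

### 2.2 The CRA Algorithm

Let $\mathcal X=\{x:|x|\le2/\zeta\}$, and set

$$\epsilon=N^{-1/2},\qquad \eta=\zeta^{-6}\epsilon,\qquad \beta=\zeta^3\epsilon,\qquad \tau=N^{-J-2},$$

$$k=\lceil\zeta^9N\rceil,\qquad m=\frac{(1-\zeta)N}{\min\{d,J\}},\qquad r_j=\frac8\zeta\,(\zeta^{-31}\epsilon)^{j-1},\qquad \rho_j=\zeta^{-16}\eta\,r_j .$$

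By (2), $\epsilon\le\zeta^{50}$ and $dJ\le1/\zeta$. The exponents have not been optimized.

**CRA Algorithm:**

**Step 0.** Draw the pilot sample. Set $a_1=0$, $W_0=I$ and $j=1$.

**Step 1.** Use Lemma 1 to find a point $x_j$ that minimizes
$$\Psi_j(x)=H(x)-\langle a_j,x\rangle+\beta\sum_{i<j}|x-x_i|$$
over $\mathcal X$ to within $\tau$. If $j=J+1$, return $\hat x=x_j$.

**Step 2.** If $j<J$, obtain $B_j$ from Lemma 2 with $x=x_j$ and $r=r_j$, and set
$$W_j=\Big(I+\sum_{i\le j}\rho_i^{-2}B_iB_i^{\mathsf T}\Big)^{-1}.$$
If $j=J$, set $W_J=0$. In both cases put $P_j=W_{j-1}-W_j$.

**Step 3.** Evaluate $m_j=\lfloor m\|P_j\|\rfloor+1$ new sample paths at the single point $x_j$. Let $\bar y_j$ be their average.

**Step 4.** Set $a_{j+1}=a_j-P_j(\bar y_j-a_j)$. Increase $j$ by one and return to Step 1.

The matrices $P_j$ are positive semidefinite and sum to $I$. Since $\|P_j\|\le\min\{1,\operatorname{tr}P_j\}$,

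$$\sum_{j=1}^J\|P_j\|\le\min\{d,J\}. \tag{4}$$

### 2.3 CRA Rationale

Let $b_j=g(x_j)-a_j$ be the error of the pilot equation at $x_j$. Let $\xi_j=\bar y_j-g(x_j)$ be the error of the new sample. Step 4 reads $a_{j+1}=a_j-P_j(b_j+\xi_j)$, and therefore

$$g(\hat x)=-\sum_{j=1}^JP_j\xi_j+\sum_{j=1}^JP_j(b_{J+1}-b_j). \tag{5}$$

The second sum is small if the components of the pilot error selected by $P_j$ no longer change after iteration $j$. Convexity identifies such components. Along a direction in which $f$ is nearly flat, the slope of a typical sample path is nearly constant, because nonnegative increments with a small mean must usually be small. Step 2 finds these directions from the pilot alone.

The remaining directions are steep, so later corrections barely move the solution. The search region thus shrinks by a factor of nearly $\sqrt N$ at each iteration, which explains the value of $J$. Each direction is paid for only once, as (4) shows, which explains the cap at $d$.

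### 2.4 Related Approaches

Pasupathy and Schmeiser (2009) extend RA to several dimensions, and Pasupathy (2010) identifies rate-optimal parameter sequences for regular problems. For a fixed problem with a nonsingular derivative, averaged SA is efficient (Polyak and Juditsky 1992). Frostig et al. (2015) match the sample-average solution in one pass under smoothness and strong convexity. In one dimension, Yu et al. (2026) adapt to flat roots, up to logarithmic factors.

The closest worst-case results count the evaluations needed for a residual $\varepsilon$. With a new sample at every call, Foster et al. (2019) prove a lower bound of order $\sigma^2\varepsilon^{-2}\log(L/\varepsilon)$. Recursive regularization attains $\sigma^2\varepsilon^{-2}$ up to powers of a logarithm (Allen-Zhu 2018; Foster et al. 2019; Chen and Luo 2024). With reusable monotone sample paths that are each $L$-Lipschitz, Yoon and Loizou (2026) obtain a noise term of order $\sigma^2\varepsilon^{-2}\log^2(L/\varepsilon)$. Zhou (2026) removes the logarithms for mean-square Lipschitz finite sums. The last two assumptions exclude indicator outputs. These upper bounds are dimension-free and allow unbounded observations, so ours do not replace them in those settings.

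Areces et al. (2026a, b) study small residuals for nonsmooth convex problems. They count sample paths rather than evaluations.

Several ingredients of CRA are borrowed.

- Shifting a small-sample problem by a large-sample gradient is due to Shamir et al. (2014) and Jordan et al. (2019). CRA with $J=1$ is essentially one such step.
- The distance penalties follow Ekeland (1974), and accumulating penalties follows Allen-Zhu (2018).
- The matrix in Lemma 2 is an approximate barycentric spanner (Awerbuch and Kleinberg 2008).

Our lower bound builds on the observation of Tian and Royset (2025) that convex sample paths can carry independent subgradient noise at many locations. To our knowledge, the matrix-weighted corrections, the nested construction of Section 4, and the characterization (1) with its sharp limit are new.

## 3 CONVERGENCE OF CRA

We first study the pilot equation and then the sequence of corrections. The symbol $\mathrm E_\omega$ denotes expectation over a new $\omega$, with all points held fixed.

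### 3.1 The Pilot Equation

Lemma 3 makes precise the claim that flat directions have nearly constant noise.

**Lemma 3** *Suppose $|g(x)|\le\eta$, $|g(x')|\le\eta$ and $|x'-x|\le r$. Then, for every $v$,*
$$\mathrm E_\omega|\langle y(x';\omega)-y(x;\omega),v\rangle|\le2\,[f(x+v)-f(x)-\langle g(x),v\rangle]+4\eta r+2\eta|v| .$$

*Proof:* Suppress $\omega$, and let $D(z,x)=\phi(z)-\phi(x)-\langle y(x),z-x\rangle\ge0$. Expanding the right side shows that
$$S:=\langle y(x')-y(x),v\rangle=D(x+v,x)+D(x,x')-D(x+v,x').$$
Hence $S_+\le D(x+v,x)+D(x,x')$. The mean of the first term is the bracket in the statement. The mean of the second is at most $\langle g(x)-g(x'),x-x'\rangle\le2\eta r$. Finally, $|S|=2S_+-S$ and $|\mathrm E_\omega S|\le2\eta|v|$. ∎

Call $x\in\mathcal X$ an *$a$-solution* if
$$H(x)-\langle a,x\rangle\le H(z)-\langle a,z\rangle+J\beta|z-x|+\tau\quad\text{for all }z\in\mathcal X .$$
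Each $x_j$ is an $a_j$-solution. Lemma 4, proved in the Appendix, controls all such points at once.

**Lemma 4** *Under (2), with probability at least $1-N^{-2}$ the pilot sample has the following properties.*

1. *If $|x|\le10/\zeta$, every subgradient $h$ of $H$ at $x$ satisfies $|h-g(x)|\lesssim\zeta\eta$.*
2. *If $x$ is an $a$-solution with $|a|\le\eta$, then $b=g(x)-a$ satisfies $|b|\lesssim\zeta\eta$.*
3. *If also $x'$ is an $a'$-solution with $|a'|\le\eta$, and $b'=g(x')-a'$, then for all $|n|\le1$,*
$$|\langle b-b',n\rangle|\lesssim\zeta\eta\,\big(\mathrm E_\omega|\langle y(x;\omega)-y(x';\omega),n\rangle|\big)^{1/2}+\zeta^2\epsilon .$$

### 3.2 The Sequence of Corrections

**Theorem 1** *There are absolute constants $C_0$ and $C_1$ with the following property. If (2) holds, then on every problem in $\mathcal P(d,L,\sigma)$, CRA makes at most $N$ evaluations, and the original function $g$ satisfies*
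$$N\,\mathrm E|g(\hat x)|^2\le\min\{d,J\}\,(\sigma^2+C_1\zeta).$$

*Proof:* The proof has five parts. Taking $C_0$ large makes $\zeta$ as small as we need.

*Part 1: the budget.* Step 4 gives $|a_j|\le2^{j+1}$ on every run. By Lemmas 1 and 2, the number of subgradients of $H$ used is
$$O(d^2J^2\log N+Jd^5\log^2N)\lesssim\zeta^{-5}.$$
These cost $O(\zeta^4N)$ evaluations. By (4), Step 3 costs at most $(1-\zeta)N+J$ in total. The sum is at most $N$.

*Part 2: every iterate is an approximate root.* Given the past, each coordinate of $P_j^{1/2}\xi_j$ is an average of $m_j\ge m\|P_j\|$ independent centered variables bounded by $4\|P_j\|^{1/2}$. By Hoeffding's inequality, its absolute value exceeds $\zeta\eta/\sqrt d$ with probability at most $2\exp(-\zeta^{-8}/64)$.

Let $\mathcal E$ be the event that the conclusions of Lemma 4 hold and that $|P_j^{1/2}\xi_j|\le\zeta\eta$ for all $j$. Then $\Pr(\mathcal E)\ge1-2N^{-2}$. We work on $\mathcal E$ through Part 4.

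Suppose $|a_i|\le\eta/2$ for all $i\le j$. Lemma 4(2) gives
$$|P_i^{1/2}(b_i+\xi_i)|\lesssim\zeta\eta,\qquad i\le j. \tag{6}$$
Since $\sum_iP_i\preceq I$, the Cauchy–Schwarz inequality yields
$$|a_{j+1}|\le\Big(\sum_{i\le j}|P_i^{1/2}(b_i+\xi_i)|^2\Big)^{1/2}\lesssim\sqrt J\,\zeta\eta,$$
so $|a_{j+1}|\le\eta/2$. By induction this holds for every $j$. Lemma 4 now shows that $g(x_j)$, and every subgradient of $H$ at $x_j$, has norm at most $\eta$ for all $j\le J+1$.

*Part 3: the iterates contract.* We claim that $|x_{j+1}-x_j|\le r_j/2$ for $j\le J$. For $j=1$ this is the diameter of $\mathcal X$. Let $j\ge2$, assume the claim for $j-1$, and put $v=x_{j+1}-x_j$.

Add the inequalities $\Psi_{j+1}(x_{j+1})\le\Psi_{j+1}(x_j)+\tau$ and $\Psi_j(x_j)\le\Psi_j(x_{j+1})+\tau$. Using (6) and $P_j\preceq W_{j-1}$, we obtain, for an absolute constant $C$,
$$\beta|v|\le\langle a_{j+1}-a_j,v\rangle+2\tau\le C\zeta\eta\,|W_{j-1}^{1/2}v|+2\tau. \tag{7}$$

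Suppose $|v|>r_j/2$. Let $z$ be the point of the segment from $x_j$ to $x_{j+1}$ at distance $r_j/2$ from $x_j$. Part 2 and convexity give
$$H(x_j)\le H(x_{j-1})+\eta r_{j-1}/2,\qquad H(z)\le H(x_j)+\eta r_j/2 .$$
So Lemma 2(2) applies to both $x_j-x_{j-1}$ and $z-x_{j-1}$. Hence $z-x_j=B_{j-1}c$ with $|c|\le10\sqrt d$.

The definition of $W_{j-1}$ implies $B_{j-1}^{\mathsf T}W_{j-1}B_{j-1}\preceq\rho_{j-1}^2I$. Multiplying (7) by $r_j/(2|v|)<1$ therefore gives
$$\beta r_j/2\le10C\sqrt d\,\zeta\eta\rho_{j-1}+2\tau=10C\sqrt d\,\zeta\,\beta r_j+2\tau .$$
This is impossible, because $\sqrt d\,\zeta\le\zeta^{1/2}$ and $\tau\le\beta r_j/N$. The claim follows. Since $r_{j+1}\le r_j/2$,
$$|x_j-x_i|\le r_i\qquad\text{for } i\le J \text{ and } i\le j\le J+1. \tag{8}$$

*Part 4: measured components do not change.* Define $B_J=\rho_JI$. We show that every column $v$ of $B_i$ satisfies
$$\mathrm E_\omega|\langle y(x_j;\omega)-y(x_i;\omega),v\rangle|\lesssim\zeta^{16}\rho_i,\qquad i\le j\le J+1. \tag{9}$$

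For $i<J$, the segment from $x_i$ to $x_i+v$ lies in the ball of radius $10/\zeta$. Lemmas 2(1) and 4(1) give $f(x_i+v)-f(x_i)\lesssim\eta r_i$. By Lemma 3 and (8), the left side of (9) is then $O(\eta r_i)=O(\zeta^{16}\rho_i)$.

For $i=J$, Lemma 3 gives the bound $2L\rho_J^2+4\eta r_J+2\eta\rho_J$. Here $\eta\le\zeta^{44}$, and (2) gives
$$L\rho_J=8\zeta^8L(\zeta^{-31}\epsilon)^J\le8\zeta^{17}.$$
This proves (9).

Next, $P_j\preceq\sum_{i\le j}\rho_i^{-2}B_iB_i^{\mathsf T}$. For $j<J$ this follows from $P_j\preceq I-W_j\preceq W_j^{-1}-I$, and for $j=J$ from $P_J\preceq I$. Put $\Delta_j=y(x_{J+1};\omega)-y(x_j;\omega)$. Then
$$\mathrm E_\omega|P_j^{1/2}\Delta_j|\le\sum_{i\le j}\ \sum_{v\text{ a column of }B_i}\rho_i^{-1}\,\mathrm E_\omega|\langle\Delta_j,v\rangle|\lesssim dJ\zeta^{16}\le\zeta^{14}. \tag{10}$$

Apply Lemma 4(3) with $n=P_ju$, for each unit vector $u$. This gives
$$|P_j(b_{J+1}-b_j)|\lesssim\zeta^8\eta+\zeta^2\epsilon=2\zeta^2\epsilon.$$
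By (5),
$$\Big|g(\hat x)+\sum_jP_j\xi_j\Big|\lesssim\zeta\epsilon\qquad\text{on }\mathcal E. \tag{11}$$

*Part 5: the variance.* The quantities $P_j$, $m_j$ and $x_j$ are determined before the $j$th new sample is drawn. So the terms $P_j\xi_j$ are martingale differences, and
$$\mathrm E\Big|\sum_jP_j\xi_j\Big|^2=\mathrm E\sum_j\frac{\operatorname{tr}(P_j^2\Gamma(x_j))}{m_j}\le\frac1m\,\mathrm E\sum_j\operatorname{tr}(P_j\Gamma(x_j)).$$

On $\mathcal E$, boundedness and (10) show that replacing $\Gamma(x_j)$ by $\Gamma(\hat x)$ changes the $j$th trace by $O(\zeta^{14})$. The last sum is then at most $\operatorname{tr}\Gamma(\hat x)+O(\zeta)\le\sigma^2+O(\zeta)$.

Off $\mathcal E$, that sum and the left side of (11) are both $O(J)$. Since $\Pr(\mathcal E^c)\le2N^{-2}$,
$$(\mathrm E|g(\hat x)|^2)^{1/2}\le\big((\sigma^2+O(\zeta))/m\big)^{1/2}+O(\zeta\epsilon).$$
Square, substitute the value of $m$, and use (3) to return to the original $g$. ∎

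Theorem 1 permits $L$ to be far larger than any power of $N$. For fixed $d$, take $\zeta=N^{-1/100}$ and $J=\lceil N^{1/200}\rceil$. The generalized mse is then at most $d\sigma^2+o(1)$, uniformly over all $L\le\exp(N^{1/200})$.

## 4 LOWER BOUNDS

We construct problems made of $K$ blocks of coordinates that must be solved in turn. A slight move in one block replaces the unknown parameters of all later blocks by independent ones. In this section, constants may depend on $d$ and the other fixed parameters, but not on $N$.

### 4.1 Nested Median Problems

Fix $\sigma'\in(0,\sigma)$, and put $\epsilon=N^{-1/2}$, $M=\log N$ and $\alpha=1/(40d)$. Split the first $p_1+\cdots+p_K\le d$ coordinates into blocks of sizes $p_j$. Any remaining coordinates play no role. Let $D_j=p_1+\cdots+p_{j-1}$.

Each coordinate $c$ of block $j$ has a grid shift $U_c\in[0,1]^{D_j}$. We use two designs.

- **Design A:** $p_j=1$ and $\kappa=\epsilon M^2$. The shift $U_c$ is uniformly distributed and is part of $\omega$.
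- **Design B:** $p_j=p^j$ for an integer $p\ge2$, and $\kappa=1$. The $i$th coordinate of block $j$ has the fixed shift $U_c=(i/p_j)(1,\ldots,1)$.

In both designs, set
$$\ell_1=1/M,\qquad \ell_{j+1}=\epsilon\kappa\ell_jM^{-2K-2},\qquad A=\epsilon M/\kappa,\qquad s_j=\sigma'/\sqrt{Kp_j}.$$
For $c$ in block $j$, put $w_c=x_c/\ell_j$. Let $z_j(x)\in\Re^{D_j}$ have the entries $M^{j+1}w_c/\kappa$, where $c$ runs over the blocks before $j$.

Let $\chi_j:\Re^{D_j}\to[0,3]$ be smooth, have compact support in $(0,1)^{D_j}$, and equal 3 on $[\alpha,1-\alpha]^{D_j}$. The *cells* of block $j$ are indexed by $\nu\in\mathbb Z^{D_j}$ with $|\nu|_\infty\le5M^{j+1}/\kappa$. Block 1 has a single cell, and $\chi_1=3$.

The unknown parameters are numbers $\theta_{c\nu}\in[-1,1]$, one for each coordinate and cell. Their number is polynomial in $N$. A sample point $\omega$ contains signs $\psi_{c\nu}=\pm1$ with means $\theta_{c\nu}$, and variables $V_c$ uniform on $[-1,1]$. All components of $\omega$ are independent.

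Let $Q$ be a function whose derivative is $w$ clipped to $[-6,6]$. Define
$$T_c(x;\omega)=V_c+\sum_\nu\psi_{c\nu}\,\chi_j(z_j(x)-U_c-\nu),$$
$$\phi(x;\omega)=\sum_{j=1}^K\ \sum_{c\text{ in block }j}\ell_j\,\big\{s_j\,|w_c-T_c(x;\omega)|+A\,Q(w_c)\big\}.$$
Obtain $y$ by differentiating $\phi$, with $\operatorname{sign}0=1$.

In Design A, call every coordinate *active*. In Design B, a coordinate $c$ of block $j$ is *active at $x$* if every entry of $z_j(x)-U_c$ is at distance at least $2\alpha$ from the integers. Since $4\alpha<1/p_j$, each entry excludes at most one coordinate. So at least $p_j-D_j$ coordinates are active. Put $\varrho=0.95$ in Design A and $\varrho=1$ in Design B.

Lemma 5 lists the properties that we need. It is proved in the Appendix.

**Lemma 5** *For large $N$, the following hold uniformly in $x$ and $\theta$.*

1. *The problem belongs to $\mathcal P(d,L,\sigma)$ for some $L=O(1/\ell_K)$.*
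2. *For $c$ in block $j$, $g_c(x)=G_c(x)+o(\epsilon)$, where*
$$G_c(x)=G_c^0(x)-s_j\sum_\nu\pi_{c\nu}(x)\,\theta_{c\nu}.$$
*Here $G^0_c$ and $\pi_{c\nu}\ge0$ do not depend on $\theta$, and $\pi_{c\nu}(x)=0$ unless $z_j(x)-\nu\in[0,2]^{D_j}$. If $c$ is active and $|w_{c'}|\le2$ for all $c'$ in blocks $1,\ldots,j$, then $\sum_\nu\pi_{c\nu}(x)\ge\varrho$.*

*Suppose in addition that every $|\theta_{c\nu}|\le\epsilon M^{0.9}$.*

3. *If $|w_c(x)|>1$ for some $c$, then $|g(x)|\ge\epsilon M/2$.*
4. *Suppose $|w_c(x)|\le1$ for all $c$, $j<K$, and $|z_{j+1}(x')-z_{j+1}(x)|_\infty\le3$. Then $G_c(x')-G_c(x)=o(\epsilon)$ for every $c$ in block $j$ that is active at $x'$.*

### 4.2 The Minimax Generalized MSE

One evaluation carries information about all $K$ blocks, and an algorithm may try many locations and keep a lucky one. Lemma 6 limits what these two possibilities can gain.

**Lemma 6** *Let $Z_j$ be a standard normal vector, of dimension 1 in Design A and $p_j-D_j$ in Design B. For $u>0$ and an integer $h\ge1$, put*
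$$q=\max_j\mathrm E\exp\big(-u\min\{1,\varrho|Z_j|/\sqrt{p_j}\}\big),\qquad\mu=-u^{-1}\log\big(e(h+1)q\big).$$
*If $\mu>0$ and $1/\ell_K=o(L)$, then*
$$\liminf_{N\to\infty}R_N(d,L,\sigma)\ge\sigma'^2K\mu^2\,\frac h{h+1}.$$

*Proof:* We bound the Bayes risk of an arbitrary algorithm, in five parts. We may assume that it makes exactly $N$ evaluations, at points $x^1,\ldots,x^N$. Put $x^{N+1}=\hat x$.

*Part 1: prior and posterior.* Let $n_0=N/\sqrt M$. Give the variables $(1+\theta_{c\nu})/2$ independent $\mathrm{Beta}(n_0/2,n_0/2)$ distributions.

With each evaluation at $(x,\omega)$, reveal all $U_c$ and $V_c$. For each $c$, also reveal the sign $\psi_{c\nu}$ of the cell $\nu=\lfloor z_j(x)-U_c\rfloor$, if that cell exists. These data determine $y(x;\omega)$. Let $\mathcal F_t$ contain the algorithm's own randomness and everything revealed before time $t$, so that it determines $x^t$.

Each newly revealed sign is an independent Bernoulli observation, and a repeated sign adds nothing. Given $\mathcal F_t$, the parameters are therefore independent rescaled beta variables. If $n$ distinct signs with mean $\theta_{c\nu}$ have been seen, its posterior variance is
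$$\big(1-\mathrm E[\theta_{c\nu}\mid\mathcal F_t]^2\big)/(n_0+n+1). \tag{12}$$

Let $\mathcal G$ be the event that all $|\theta_{c\nu}|\le\epsilon M^{0.9}$ and that all posterior means, at all times, lie in $[-1/M,1/M]$. The prior density is proportional to $(1-\theta^2)^{n_0/2-1}$. Hence
$$\Pr\{|\theta_{c\nu}|>\epsilon M^{0.9}\}=O\big(\sqrt N\,e^{-M^{1.3}/2}\big),$$
which decays faster than every power of $N$. A posterior mean outside $[-1/M,1/M]$ requires this event to have conditional probability at least $1/(2M)$. Markov's inequality and a union bound give $\Pr(\mathcal G)\to1$.

*Part 2: the residual at a fixed time.* Define
$$n_j(t)=3^d(n_0+1)+\#\{t'<t:|z_j(x^{t'})-z_j(x^t)|_\infty\le2\}.$$
For $j=1$, every earlier time is counted. Call $(t,j)$ *regular* if $|w_c(x^t)|\le2$ throughout blocks $1,\ldots,j$ and all posterior means at time $t$ lie in $[-1/M,1/M]$. In that case put
$$X_j(t)=\min\Big\{1,\ \frac{\sqrt{Kn_j(t)}}{\sigma'}\Big(\sum_cG_c(x^t)^2\Big)^{1/2}\Big\},$$
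where the sum is over the coordinates of block $j$ that are active at $x^t$. Otherwise put $X_j(t)=1$.

Let $(t,j)$ be regular and $c$ active. At most $3^d$ cells have $\pi_{c\nu}(x^t)>0$. An earlier evaluation reveals at most one sign for $c$ in these cells, and does so only if it is counted in $n_j(t)$. By (12) and the Cauchy–Schwarz inequality,
$$\operatorname{Var}(G_c(x^t)\mid\mathcal F_t)\ge(1-M^{-2})\,s_j^2\varrho^2/n_j(t).$$

Both parameters of every posterior beta distribution are at least $n_0/2\to\infty$. Each posterior is therefore within $o(1)$ of a normal distribution in Kolmogorov distance, uniformly. The same holds for $G_c(x^t)$, an affine function of at most $3^d$ independent such variables.

Different coordinates $c$ are conditionally independent. Also, the absolute value of a normal variable is stochastically smallest when its mean is zero and its variance is least. Hence
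$$\mathrm E[e^{-uX_j(t)}\mid\mathcal F_t]\le q+o(1). \tag{13}$$
This also holds when $(t,j)$ is not regular, since $e^{-u}\le q$.

Now fix times $t_1\le\cdots\le t_K$. For $i<j$, the variable $X_i(t_i)$ is determined by $\mathcal F_{t_j}$ and the parameters of block $i$. Given $\mathcal F_{t_j}$, those parameters are independent of the parameters of block $j$. Applying (13) for $j=K,\ldots,1$ gives
$$\mathrm E\exp\Big(-u\sum_jX_j(t_j)\Big)\le(q+o(1))^K. \tag{14}$$

*Part 3: times chosen in hindsight.* For $j\le K$, let
$$S_j=\{t\le N:|z_j(x^t)-z_j(\hat x)|_\infty\le3\},$$
and let $S_{K+1}$ be empty. The vector $z_j$ consists of the first $D_j$ entries of $z_{j+1}/M$, so $S_1\supseteq S_2\supseteq\cdots$.

Mark $hK$ times drawn uniformly from $\{1,\ldots,N\}$, independently of each other and of everything else. Let $t_j$ be the first marked time in $S_{j+1}$, or $N+1$ if there is none. Then $t_1\le\cdots\le t_K$.

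Given the marks, the number of possible sequences is at most $\binom{hK+K}{K}\le(e(h+1))^K$. Sum (14) over these sequences and apply Jensen's inequality:
$$\mathrm E\sum_jX_j(t_j)\ge K\mu-o(1). \tag{15}$$

*Part 4: the blocks share the budget.* We have $|z_j(x^{t_j})-z_j(\hat x)|_\infty\le3/M\le1$. So every time counted in $n_j(t_j)$ lies in $S_j$. It therefore lies in $S_j\setminus S_{j+1}$, or it is an element of $S_{j+1}$ that precedes $t_j$.

The sets $S_j\setminus S_{j+1}$ are disjoint. For each $j$, the expected number of times of the second kind is at most $\sum_{i=1}^N(1-i/N)^{hK}\le N/(hK)$. Since $n_0=o(N)$,
$$\mathrm E\sum_jn_j(t_j)\le N\,(1+1/h+o(1)). \tag{16}$$

*Part 5: conclusion.* We claim that, on $\mathcal G$,
$$\sum_jX_j(t_j)\le\frac{\sqrt K}{\sigma'}\Big(\sum_jn_j(t_j)\Big)^{1/2}\big(|g(\hat x)|+o(\epsilon)\big). \tag{17}$$

If some $|w_c(\hat x)|>1$, then by Lemma 5(3) and $n_j\ge n_0$ the right side has order at least $M^{3/4}$. The left side is at most $K$.

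Otherwise every $(t_j,j)$ is regular. Lemma 5(2) and (4) give $G_c(x^{t_j})=g_c(\hat x)+o(\epsilon)$ for the active coordinates of block $j$. Then (17) follows from the Cauchy–Schwarz inequality.

Take expectations in (17), noting that the complement of $\mathcal G$ contributes $o(1)$ to the left side. By (15), (16) and the Cauchy–Schwarz inequality,
$$K\mu-o(1)\le\frac{\sqrt{K(1+1/h+o(1))}}{\sigma'}\Big(\big(N\,\mathrm E|g(\hat x)|^2\big)^{1/2}+o(1)\Big).$$
All error terms are uniform over algorithms. By Lemma 5(1), the prior is supported on $\mathcal P(d,L,\sigma)$. ∎

**Theorem 2** *Fix $0<\sigma<1$ and $\lambda>0$, and put $J=\lfloor2\lambda\rfloor+1$. Let $\underline R(d)$ and $\overline R(d)$ be the lower and upper limits of $R_N(d,N^\lambda,\sigma)/\sigma^2$ as $N\to\infty$.*

1. *For every $d$,*
$$\max\{1,\min\{d,J\}/1000\}\le\underline R(d)\le\overline R(d)\le\min\{d,J\}.$$
*In particular, both limits equal 1 if $d=1$ or $\lambda<1/2$.*
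2. *If $2\lambda$ is not an integer, then $\lim_{d\to\infty}\underline R(d)=\lim_{d\to\infty}\overline R(d)=J$.*

*Proof:* Since $J>2\lambda$, condition (2) holds for large $N$ with $\zeta=(\log N)^{-2}$. Theorem 1 gives the upper bound. In each lower bound we let $\sigma'\uparrow\sigma$ at the end.

To show $\underline R(d)\ge1$, use the construction with one block of size one and $\kappa=1$, and the prior above. For $|w|\le2$ we have $g=\epsilon Mw-\sigma'\theta$. If the output lies in this range and the posterior mean lies in $[-1/M,1/M]$, then (12) gives
$$\mathrm E[g(\hat x)^2\mid\mathcal F_{N+1}]\ge\sigma'^2(1-M^{-2})/(n_0+N+1).$$
If the output lies outside this range, then $|g(\hat x)|\ge\epsilon M/2$ on $\mathcal G$. So $N\,\mathrm Eg(\hat x)^2\ge\sigma'^2-o(1)$.

For the other bound in part 1, use Design A with $K=\min\{d,\lceil\lambda\rceil\}$. Then $1/\ell_K=N^{K-1}M^{O(1)}=o(N^\lambda)$. Take $h=1$ and $u=12$. We have
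$$q\le e^{-12}+\frac{\sqrt{2/\pi}}{12\times0.95}<0.0701,$$
so $\mu>0.08$. Lemma 6 gives $\underline R(d)\ge0.0032K$, and $K\ge\min\{d,J\}/3$.

For part 2, use Design B with $K=J$. Then $1/\ell_K=N^{(J-1)/2}M^{O(1)}=o(N^\lambda)$, because $J-1<2\lambda$. As $d\to\infty$ we may let $p\to\infty$. Since $D_j/p_j\le1/(p-1)$, the law of large numbers gives $q\to e^{-u}$. Thus, for $u>\log(e(h+1))$,
$$\liminf_{d\to\infty}\underline R(d)\ge J\Big(1-\frac{\log(e(h+1))}u\Big)^2\frac h{h+1}.$$
Let $u\to\infty$ and then $h\to\infty$. ∎

## 5 COMPARING CRA AND STOCHASTIC APPROXIMATION

We first consider a fixed problem, for which one correction suffices.

**Corollary 1** *Fix a problem in $\mathcal P(d,L,\sigma)$ with a unique root $x^*$. Run CRA with $J=1$ and $\zeta=(\log N)^{-2}$, a choice that uses neither $L$ nor $\sigma$. Then*
$$\sqrt N\,g(\hat x)\Rightarrow\mathcal N(0,\Gamma(x^*)).$$

*Proof:* By (11), the modified residual equals $-\xi_1+o(\epsilon)$ with probability tending to one. The argument for (9) with $i=J=1$ applies also with $x^*$ in place of $x_j$. So $\Gamma(x_1)\to\Gamma(x^*)$ in probability. Since $m_1/N\to1$, Lindeberg's theorem, applied conditionally on the pilot, gives the stated limit for the modified residual.

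By (3), the original residual tends to zero in probability. A convex function with a unique minimizer has gradient bounded away from zero outside each neighborhood of that minimizer. Hence $\hat x\to x^*$ in probability, and the two residuals agree with probability tending to one. ∎

If $g$ has a nonsingular derivative $g'$ at $x^*$, it follows that $\sqrt N(\hat x-x^*)$ is asymptotically normal with covariance $(g')^{-1}\Gamma(x^*)(g')^{-1}$. This is the covariance of optimally tuned SA. The overhead that Chen and Schmeiser observed is therefore not intrinsic to retrospective methods.

In the worst case, reuse is strictly better. The next statement is the noisy binary search bound of Karp and Kleinberg (2007), applied to gradients by Foster et al. (2019). We include the short argument to show that it holds within our class.

**Proposition 1** *Fix $d$, $0<\sigma<1$ and $\lambda>0$, and let $L=N^\lambda$. For large $N$, every algorithm that never repeats a label satisfies*
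$$\sup_{\mathcal P(d,L,\sigma)}N\,\mathrm E|g(\hat x)|^2\ge\frac{\sigma^2}{16}\log(LN).$$

*Proof:* It suffices to take $d=1$. Let $a^2=\sigma^2\log(LN)/(8N)$. Choose $n=\lfloor L/a\rfloor$ points $c_i$ in $[-1,1]$, spaced $2a/L$ apart. Let $g_i(x)$ be $L(x-c_i)$ clipped to $[-a,a]$. With $V$ uniform on $[-1,1]$, the sample path $y=\sigma\operatorname{sign}(g_i(x)/\sigma-V)$ is nondecreasing and has mean $g_i$.

Let $i$ be uniform. Each observation has Kullback–Leibler divergence at most $a^2/\sigma^2$ from a fair sign. So all observations together carry information at most $\log(LN)/8$ about $i$. For large $N$, $\log n\ge\log(LN)/3$. A residual smaller than $a$ identifies $i$, and by Fano's inequality this happens with probability at most $1/2$. ∎

## 6 CONCLUSIONS

For bounded subgradient sample paths with a Lipschitz mean, in fixed dimension, we have determined the asymptotic minimax generalized mse to within a universal constant. We have determined it exactly in one dimension, for $L=N^\lambda$ with $\lambda<1/2$, and in the limit of high dimension when $2\lambda$ is not an integer. Common random numbers replace the factor of at least $\log(LN)$ that SA must pay by a factor of order $\min\{d,\ 1+\log L/\log N\}$.

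Four questions remain open: (1) the exact constant for fixed $d\ge2$ and $\lambda\ge1/2$; (2) monotone sample paths that are not subgradients, for which the proof of Lemma 3 fails; (3) unbounded observations; and (4) a version of CRA that is effective at moderate budgets.

## Appendix: Proofs of Lemmas 1, 2, 4 and 5

**Proof of Lemma 1:** Call the ball $\mathcal B$, and put $\vartheta=\min\{1,\tau/(2Gr)\}$. Run the ellipsoid method from $\mathcal B$, or bisection if $d=1$. At a center $z_i\in\mathcal B$, cut with a subgradient $h_i$, and stop if $h_i=0$. At any other center, cut with a hyperplane that separates it from $\mathcal B$.

After $O(d^2\log(2/\vartheta))$ steps, the remaining volume is less than $\vartheta^d\operatorname{vol}\mathcal B$. For each $z\in\mathcal B$, some point $z'$ of $z+\vartheta(\mathcal B-z)$ has therefore been removed by a subgradient cut. For that cut,
$$\langle h_i,z_i-z\rangle\le\langle h_i,z'-z\rangle\le\tau.$$

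By the minimax theorem, there are convex weights $\gamma_i$, determined by the observed data, such that $\sum_i\gamma_i\langle h_i,z_i-z\rangle\le\tau$ for all $z\in\mathcal B$. By convexity, $\sum_i\gamma_iz_i$ minimizes the function to within $\tau$. ∎

**Proof of Lemma 2:** Put $t=\eta r$. Start with $B=(t/2)I$, which has property 1. Let $c_i(v)$ be the $i$th entry of $B^{-1}v$.

For each $i$ and each sign, use Lemma 1 to minimize $H(x+v)\mp t\,c_i(v)$ over $|v|\le r$ to within $t$. Let $u$ be the result, and put $c=|c_i(u)|$. Comparison with $v=0$ gives $H(x+u)-H(x)\le tc+t$.

If $c>2$, replace column $i$ by $2u/c$ and start the $2d$ minimizations again. By convexity, $H(x+2u/c)-H(x)\le3t$, so property 1 is preserved. Each replacement doubles $|\det B|$, which starts at $(t/2)^d$ and never exceeds $r^d$. So there are at most $d\log_2(2/\eta)$ replacements.

Cramer's rule and Hadamard's inequality give $|c_i(v)|\le(2/\eta)^d|v|/r$. Each minimization therefore uses $O(d^3\log(2/\eta))$ subgradients, which gives the stated total.

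Stop when all $2d$ minimizations give $c\le2$. Under the hypothesis of property 2, $H(x+u)\ge H(x)-t$. Hence every $|v|\le r$ satisfies
$$H(x+v)\mp t\,c_i(v)\ge H(x+u)-2t-t\ge H(x)-4t .$$
If also $H(x+v)\le H(x)+t$, then $|c_i(v)|\le5$. ∎

**Proof of Lemma 4:** Put $\delta=N^{-J-1}$, so that $L\delta\le1/N$ and $\tau/\delta=1/N$. For $|x|\le10/\zeta$ and $|n|\le1$, define
$$Y(x,n)=[\phi(x+\delta n;\omega)-\phi(x;\omega)]/\delta .$$
Then $|Y|\le2$ and
$$Y(x,n)\ge\langle y(x;\omega),n\rangle,\qquad\mathrm E_\omega\big[Y(x,n)-\langle y(x;\omega),n\rangle\big]\le1/N. \tag{18}$$

Let $Z=Y(x,n)+Y(x',n')$, and let a bar denote the average over the pilot. We have $|Z|\le4$, so $\mathrm E_\omega Z^2\le4\mathrm E_\omega|Z|$. Also, $Z$ is $O(1/\delta)$-Lipschitz in $(x,n,x',n')$. A net of mesh $\delta/N$ for these arguments has log-cardinality $O(dJ\log N)\lesssim1/\zeta$.

Apply Bernstein's inequality on the net, and note that $1/(\zeta k)\le(\zeta\eta)^2$. With probability at least $1-N^{-2}$,
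$$|\bar Z-\mathrm E_\omega Z|\lesssim\zeta\eta\,(\mathrm E_\omega|Z|)^{1/2}+(\zeta\eta)^2 \tag{19}$$
at every point of the net. Passing to arbitrary arguments changes $Z$ by $O(1/N)$, which the last term absorbs. So (19) holds everywhere. Taking $n'=0$ and using (18) gives
$$\bar Y(x,n)\le\langle g(x),n\rangle+O(\zeta\eta). \tag{20}$$

Every subgradient $h$ of $H$ at $x$ satisfies $\langle h,n\rangle\le\bar Y(x,n)$ for all $n$. So (20) proves property 1.

Now let $x$ be an $a$-solution with $|a|\le\eta$. We first show that $|x|\le2/\zeta-1$. Otherwise, let $z=x-x/|x|$. On the segment from $z$ to $x$, the added vector has length 1, so the outward slope of $f$ is at least $1-\zeta$. Property 1 gives $H(x)-H(z)\ge1/2$. But the definition of an $a$-solution gives $H(x)-H(z)\le\eta+J\beta+\tau<1/2$.

Thus $x+\delta n\in\mathcal X$, and the same definition gives
$$\bar Y(x,n)\ge\langle a,n\rangle-J\beta-1/N. \tag{21}$$
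Since $J\beta\le\zeta^2\epsilon$, inequalities (20) and (21) prove property 2.

For property 3, take $n'=-n$. By (21), $\bar Z\ge\langle a-a',n\rangle-O(\zeta^2\epsilon)$. By (18),
$$\mathrm E_\omega Z\le\langle g(x)-g(x'),n\rangle+2/N,$$
$$\mathrm E_\omega|Z|\le\mathrm E_\omega|\langle y(x;\omega)-y(x';\omega),n\rangle|+2/N.$$
Substitute these in (19), and use $(\zeta\eta)^2\le\zeta^{40}\epsilon$. This bounds $-\langle b-b',n\rangle$ as claimed. Replacing $n$ by $-n$ completes the proof. ∎

**Proof of Lemma 5:** *Property 1.* Write each absolute value in $\phi$ as a maximum over two signs. Then $\phi$ is a maximum of finitely many continuously differentiable functions, and $y$ is the gradient of one that attains the maximum. It suffices to show that each of them is convex.

Let $c$ be in block $j$. The Hessian of $\pm\ell_js_jT_c$ involves only the earlier blocks, and vanishes unless $|w_{c'}|<6$ for every earlier coordinate $c'$. It is bounded below by a diagonal matrix whose entries for block $i<j$ are
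$$-O\big(\ell_{i+1}M^{2K+2}/(\kappa\ell_i)^2\big)=-O\big(\epsilon/(\kappa\ell_i)\big).$$
In the same region, the terms $\ell_iAQ(w_{c'})$ contribute the diagonal entries $\epsilon M/(\kappa\ell_i)$. These dominate for large $N$, which proves convexity.

The first derivatives of $\ell_js_jT_c$ in block $i<j$ are $O(\ell_{i+1}M^{K+1}/(\kappa\ell_i))=o(\epsilon)$. So, for every $c$ in block $j$,
$$y_c=s_j\operatorname{sign}(w_c-T_c)+AQ'(w_c)+o(\epsilon). \tag{22}$$
Since $A\to0$, we get $|y|\le\sigma'+o(1)\le\sigma$. This gives A1 and A3.

Since $|T_c|\le4$, the component $g_c$ has the sign of $w_c$ when $|w_c|=5$. So $f$ has an interior minimizer in the box where all $|w_c|\le5$. This is a root, and it lies in the unit ball.

Averaging over $V_c$ replaces $|w_c-T_c|$ by $F(w_c-(T_c-V_c))$, where $F'(w)$ is $w$ clipped to $[-1,1]$. The argument of $F$ has gradient $O(1/\ell_j)$ and Hessian $O(1/\ell_j^2)$. Hence $g$ is $O(1/\ell_K)$-Lipschitz.

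*Property 2.* Let $G_c=s_j\mathrm E_\omega\operatorname{sign}(w_c-T_c)+AQ'(w_c)$, so that $g_c=G_c+o(\epsilon)$ by (22). Write $\chi_\nu=\chi_j(z_j(x)-U_c-\nu)$ and $\chi=\sum_\nu\chi_\nu$. At most one $\chi_\nu$ is nonzero. Averaging over $V_c$ and the signs gives the stated form, with
$$G_c^0=\tfrac12s_j\,\mathrm E[F'(w_c+\chi)+F'(w_c-\chi)]+AQ'(w_c),$$
$$\pi_{c\nu}=\tfrac12\,\mathrm E[F'(w_c+\chi_\nu)-F'(w_c-\chi_\nu)].$$
The remaining expectations are over $U_c$.

The weights are nonnegative, have the stated support, and sum to at most 1. When $|w_c|\le2$ and $\chi_\nu=3$, the last bracket equals 2. When all earlier coordinates satisfy $|w_{c'}|\le2$, every cell near $z_j(x)$ exists. Then $\chi=3$ with probability at least $(1-2\alpha)^d\ge0.95$ in Design A, and with certainty for an active coordinate in Design B.

*Property 3.* Since $F'$ is odd and nondecreasing, the first term of $G_c^0$ is zero or has the sign of $w_c$. So $|w_c|>1$ implies $|G_c^0|\ge A\ge\epsilon M$. The term involving $\theta$ is at most $\epsilon M^{0.9}$ in absolute value.

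*Property 4.* Between $x$ and $x'$, each $w_c$ in blocks $1,\ldots,j$ changes by at most $3\kappa/M^3$. Each entry of $z_j$ changes by at most $3/M$.

In Design B, an active coordinate therefore has $\chi_\nu=3$ for the same $\nu$ at both points. At both, $G_c=\epsilon Mw_c-s_j\theta_{c\nu}$, which changes by at most $3\epsilon/M^2$.

In Design A, the uniform shift makes the distribution of $\chi$ the same at both points. So $G_c^0$ changes by $O(\kappa/M^3)=O(\epsilon/M)$. The weights $\pi_{c\nu}$ are $O(1)$-Lipschitz in $(w_c,z_j)$, and $O(1)$ of them are nonzero. The term involving $\theta$ thus changes by $O(\epsilon M^{0.9}/M)=o(\epsilon)$. ∎
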